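\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\card}[1]{\left|#1\right|}
\newcommand{\bigoh}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\softoh}[1]{\widetilde{\mathcal{O}}\left(#1\right)}
\newcommand{\clip}[1]{\left\langle #1\right\rangle}
\newcommand{\Opt}{\textnormal{\textsc{Opt}}}
\newcommand{\Stable}{\textnormal{\textsc{StableClustering}}}
\newcommand{\Route}{\textnormal{\textsc{Route}}}
\newcommand{\Agreement}{\textnormal{\textsc{Agreement}}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}

\title{Deterministic Correlation Clustering with Logarithmic Sensitivity\\ for Dynamic Complete Signed Graphs}
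\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation clustering asks for a partition of a complete signed graph with as few positive edges between clusters and negative edges inside clusters as possible. Shakiba \cite{Sha22} gave an online algorithm for this problem whose clustering is, at every time step, exactly the output of a fixed deterministic offline algorithm. His analysis rests on the fact that flipping the sign of an edge has local effects. We ask how many vertices a flip must move under this requirement, if the offline algorithm may be any constant-factor approximation.

For the offline algorithm used in \cite{Sha22}, and for every other one that ignores the names of the vertices, we show that a constant approximation ratio forces some flip to move $\Omega(n)$ of the $n$ vertices. Our main result is that names reduce this number exponentially. We give a deterministic polynomial-time constant-factor approximation whose outputs on any two graphs that differ in one sign differ in only $\bigoh{\log n}$ vertices. To our knowledge, no sublinear bound was known for a deterministic algorithm. The clustering can be maintained online in $\softoh{\min\set{\Delta^2,n+m}}$ worst-case time per flip, where $m$ is the number of positive edges and $\Delta$ is the size of the largest closed positive neighborhood.

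\noindent\textbf{Keywords:} Correlation Clustering, Sensitivity, History Independence, Dynamic Graphs
\end{abstract}

\section{Introduction}

Correlation clustering was introduced by Bansal, Blum, and Chawla \cite{BBC04}. Every pair of items is marked as similar ($+$) or dissimilar ($-$), and we look for a partition of the items that contradicts few of the marks. The problem is NP-hard, but it has many constant-factor approximations. The randomized \textsc{Pivot} algorithm of \cite{ACN08} has expected ratio $3$. The \Agreement{} algorithm of \cite{CLMNPT21} is deterministic and clusters together vertices whose neighborhoods nearly coincide. Its proven ratio is about $701$ for the parameters optimized there.

In \cite{Sha22}, Shakiba maintains the output of \Agreement{} while signs are flipped and vertices are added and deleted; see also \cite{Sha23}. His online clustering always equals the result of a deterministic offline run, which he calls the baseline. This requirement is useful in itself. The clustering reveals nothing about past operations, copies that receive the operations in different orders end with the same clusters, and an adversary gains nothing by watching the output. The speed-up in \cite{Sha22} comes from showing that a flip changes the status of edges and vertices only near its endpoints. That neighborhood may be the whole graph, however, and the $\varepsilon$-critical edges described there can break up a cluster at once. This leads to the question that we study.
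\begin{quote}
If the online clustering has to equal the output of a deterministic constant-factor approximation, how many vertices must a single flip move?
\end{quote}
This number is the worst-case \emph{sensitivity} of the offline algorithm, in the sense of \cite{YZ21}, which follows the average-case notion of \cite{VY21}.

Earlier work keeps a correlation clustering stable by using either randomness or history. In \cite{CHK16}, the pivots of a random order are maintained with one expected change per operation, and fast algorithms of this kind appear in \cite{DMM24,BCCGM24}. They are history independent in distribution, but their guarantees hold over the random order and need an oblivious adversary. For every fixed order, \textsc{Pivot} has ratio $\Omega(n)$ on a star. It is also shown in \cite{CHK16} that deterministic maintenance of a maximal independent set, such as the set of pivots, needs linearly many changes in some step. The algorithm of \cite{CLMP22} reassigns each vertex $\bigoh{\log n}$ times over a sequence of vertex arrivals, and those of \cite{BDPSW25,CCL25} handle flips by an adaptive adversary, with ratio $1.485$ in \cite{CCL25}. These algorithms hold on to old decisions until enough has changed, so their output depends on the past. A deterministic function of the current graph can neither wait nor hide its thresholds from the adversary.

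\subsection{Our Contribution}

We show that logarithmically many moves suffice, without randomness and without history. The vertices are named $0,\ldots,n-1$. We write $m$ for the number of positive edges and $\Delta$ for the size of the largest closed positive neighborhood, and $\widetilde{\mathcal O}$ hides powers of $\log n$.

\begin{thm}\label{thm:main}
The deterministic polynomial-time algorithm \Stable{} (Algorithm \ref{alg:stable}) has the following properties.
\begin{itemize}
\item On every complete signed graph, its cost is at most $1200$ times the optimum.
\item If two graphs differ in the sign of one edge, then its outputs on them differ in at most $1200\left(\lceil\log_2 n\rceil+1\right)$ vertices.
\item Its output can be maintained online by a deterministic algorithm. A flip takes $\softoh{\min\set{\Delta^2,n+m}}$ time and changes the cluster id of $\bigoh{\log n}$ vertices, both in the worst case. Adding or deleting a vertex without positive edges takes constant time and moves no other vertex.
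\end{itemize}
\end{thm}

The algorithm relies on the names of the vertices, and this is unavoidable. Call an algorithm \emph{anonymous} if permuting the vertices of its input permutes its output in the same way.

\begin{thm}\label{thm:anon}
Every deterministic anonymous $\alpha$-approximation has sensitivity at least $n/(2\alpha^2)-3$.
\end{thm}

The results compare with earlier work as follows.
\begin{itemize}
\item \Agreement{} is anonymous, so its sensitivity is $\Theta(n)$ for all parameters that give a constant ratio. We know of no earlier deterministic constant-factor approximation with sensitivity $o(n)$, whatever its running time. Our bound does not depend on the degrees. For comparison, the deterministic bound for maximal matching in \cite{YZ21} is $\Delta^{\bigoh{6^\Delta+\log^* n}}$.
\item Our ratio has the same order as the one proven for \Agreement{}. It is far from the ratios of the randomized algorithms above, and we have not optimized either constant.
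\item A flip of $\set{u,v}$ takes $\bigoh{n+m+(\deg(u)+\deg(v))^2}$ time in \cite{Sha22}. Our bound is never larger by more than a polylogarithmic factor, and it is sublinear when the degrees are small.
\end{itemize}

\section{Preliminaries}

Let $G=(V,E^+,E^-)$ be a complete signed graph on $V=\set{0,\ldots,n-1}$. A clustering $\mathcal C$ is a partition of $V$. A \emph{disagreement} is a positive edge between two clusters or a negative edge inside a cluster. We write $\cost(\mathcal C)$ for the number of disagreements and $\Opt_G$ for its minimum. The closed neighborhood $N[w]$ consists of $w$ and its positive neighbors, and we call $d(w)=\card{N[w]}$ the degree of $w$. For a function $f$ on vertices, $f(A)=\sum_{w\in A}f(w)$. For a real number $x$, $x_+=\max\set{x,0}$.

\begin{defn}[Sensitivity]
The distance $\dist(\mathcal C,\mathcal C')$ is the least size of a set $X$ such that $\mathcal C$ and $\mathcal C'$ induce the same partition of $V\setminus X$. The sensitivity of a deterministic algorithm is the largest distance between its outputs on two graphs that differ in one sign.
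\end{defn}

Equivalently, $\dist$ counts the vertices that must be moved to turn one clustering into the other. It satisfies the triangle inequality.

The Jaccard distance $J(A,B)=\card{A\triangle B}/\card{A\cup B}$ is a metric on nonempty finite sets \cite{LW71}. We write $J(w,w')=J(N[w],N[w'])$. This is the correlation metric of \cite{DMN23}, and we use it for a variant of the $\varepsilon$-agreement of \cite{CLMNPT21}.

\begin{defn}[Agreement and closeness]
Two vertices $w,w'$ \emph{agree} if $J(w,w')\le 1/8$, and they are \emph{close} if $J(w,w')\le 1/4$. They need not be distinct or joined by a positive edge.
\end{defn}

Two vertices that agree with the same vertex are close. Flipping the edge $\set{u,v}$ does not change $J(w,w')$ for $w,w'\notin\set{u,v}$.

To keep all numbers short, we clip and round them by
\[
\clip{x}=\frac1n\left\lceil n\cdot\min\set{x_+,1}\right\rceil .
\]
This function is nondecreasing, takes values in $[0,1]$, and is positive exactly when $x>0$. It satisfies $\clip{x}\ge\min\set{x,1}$ and
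\begin{equation}\label{eq:clip}
\clip{x}-\clip{x'}\le (x-x')_+ +1/n .
\end{equation}

\section{Proposed Method}

\paragraph{The Online Setting.} We allow the three operations of \cite{Sha22}: flipping a sign, adding a vertex without positive edges, and deleting such a vertex. Names come from the fixed set $V$, and an unused name is treated as a vertex without positive edges. Such vertices are always singletons in our output (Section \ref{sec:vertices}). By padding, we therefore assume that $n=2^L$ with $L\ge1$, except in the lower bounds.

\paragraph{Notation in Algorithms.} For $0\le\ell\le L$, the \emph{blocks} of level $\ell$ are the intervals $\set{j2^\ell,\ldots,(j+1)2^\ell-1}\subseteq V$. The block of level $\ell$ that contains $w$ is $I_\ell(w)$. Any two blocks are nested or disjoint. All lists of vertices are sorted by decreasing degree, with ties broken by name.

\paragraph{High-level Description of the Algorithm.} One flip can slightly change how well every vertex of a near-clique fits into it. If each vertex compares its own fit with a threshold, all of them may cross together. We instead assemble each cluster along the tree of blocks, in three phases.
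\begin{enumerate}
\item \emph{Voting.} In each block, a vote gives every vertex a weight in $[0,1]$. The vertices of positive weight fall into well-separated classes.
\item \emph{Linking.} Classes of consecutive levels are linked into a forest. The weights at each node are added up, and only the sum is rounded to an integer capacity.
\item \emph{Routing.} The vertices travel up the forest as far as the capacities allow. Those that reach the same node of the top level form a cluster, after a final trimming.
\end{enumerate}

\paragraph{Analysis.} A flip affects at most two blocks per level. The vote is designed so that it affects only a constant number of capacities in each of them, by a constant amount in total. One unit of capacity moves at most three vertices of the output, however deep in the forest it lies. This gives the sensitivity. For the cost, small differences between consecutive levels can add up, so a vertex may be routed into a cluster that it does not resemble at all. We allow this, and show that the total degree of the vertices at risk is $\bigoh{\Opt_G}$, with no factor for the number of levels. Theorem \ref{thm:main} follows from Theorems \ref{thm:sens}, \ref{thm:cost} and \ref{thm:online} and Section \ref{sec:vertices}. The proofs are in the Appendix.

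\subsection{The Offline Algorithm}

\begin{defn}[Ownership and heaviness]
Fix a level $\ell$, a vertex $w$, and $z\in N[w]$. The \emph{voters} of the pair $(w,z)$ are the vertices of $N[z]\cap I_\ell(w)$. Let $b_\ell(w,z)$ be their number, which is positive because $w$ is a voter. Let $a_\ell(w,z)$ be the number of voters that agree with $w$. The \emph{margin}, the \emph{score} and the \emph{weight} are
\[
\mu_\ell(w,z)=\clip{\frac{2a_\ell(w,z)}{b_\ell(w,z)}-1},\qquad
s_\ell(w)=\frac1{d(w)}\sum_{z\in N[w]}\mu_\ell(w,z),\qquad
h_\ell(w)=\clip{12s_\ell(w)-8}.
\]
At level $\ell$, the vertex $w$ \emph{owns} $z$ if $\mu_\ell(w,z)>0$, and $w$ is \emph{heavy} if $h_\ell(w)>0$.
\end{defn}

Thus $w$ owns $z$ exactly when a strict majority of the voters agree with $w$. It is heavy exactly when $s_\ell(w)>2/3$, and it has weight $1$ if $s_\ell(w)\ge3/4$.

\begin{lem}\label{lem:classes}
Consider the vertices of a block of level $\ell$ that are heavy at level $\ell$. Two of them that own the same vertex are close. Moreover, closeness is an equivalence relation on them.
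\end{lem}

The equivalence classes, over all blocks of level $\ell$, are the \emph{classes of level $\ell$}.

\begin{defn}[Loads and groups]
The \emph{full load} of $G$ is given by $\varphi^G_\ell(w)=\min\set{h_\ell(w),h_{\ell+1}(w)}$ for $\ell<L$ and $\varphi^G_L=h_L$. A \emph{load for $G$} is any family of functions $\varphi=(\varphi_0,\ldots,\varphi_L)$ with $0\le\varphi_\ell\le\varphi^G_\ell$. A \emph{group} of level $\ell$ of $\varphi$ is a nonempty set of the form $A=\set{w\in Q:\varphi_\ell(w)>0}$, where $Q$ is a class of level $\ell$. Its \emph{capacity} is $\lfloor\varphi_\ell(A)\rfloor$.
\end{defn}

The algorithm uses only the full load; smaller loads serve in the analysis. Let $A$ be a group of level $\ell<L$. Its vertices are heavy at level $\ell+1$, lie in one block, and are pairwise close. So $A$ lies inside one class of level $\ell+1$. The group of level $\ell+1$ in that class, if there is one, is the \emph{parent} of $A$. This makes the groups into a forest, where groups of different levels count as different nodes. A class of level $\ell+1$ contains at most two groups of level $\ell$, one in each half of its block, because its vertices are pairwise close.

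\begin{algorithm}[ht]
\caption{The \Stable{} algorithm}
\label{alg:stable}
\begin{algorithmic}[1]
\Procedure{StableClustering}{$G$}
\State \Return $\Route(G,\varphi^G)$
\EndProcedure
\Procedure{Route}{$G,\varphi$}
\For{$\ell=0,\ldots,L$ and each group $A$ of level $\ell$ of $\varphi$}
\State The \emph{input} of $A$ is $A$ itself if $\ell=0$, and the union of the lists of its children otherwise
\State The \emph{list} of $A$ is the first $\lfloor\varphi_\ell(A)\rfloor$ vertices of its input, or all of them if there are fewer
\EndFor
\For{each group $A$ of level $L$}
\State \emph{Trim} the list of $A$: keep the vertex $w$ in position $i\ge1$ if and only if $i\le\frac{16}{15}d(w)$
\EndFor
\State \Return the nonempty trimmed lists, and all other vertices as singletons
\EndProcedure
\end{algorithmic}
\end{algorithm}

The list of a group lies in the block of that group, but it need not be a subset of the group. Trimming keeps a prefix of the list, since the degrees are nonincreasing. The last vertex of that prefix has the smallest degree in it, so every output cluster $C$ satisfies
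\begin{equation}\label{eq:size}
\card{C}\le\tfrac{16}{15}\,d(w)\qquad\text{for all }w\in C.
\end{equation}

\subsection{Edge Sign Flip}

Let $H$ be obtained from $G$ by flipping $e=\set{u,v}$, in either direction. Superscripts indicate the graph. The flip may change the weights of very many vertices, but they belong to few classes.

\begin{lem}\label{lem:local}
Let $U_\ell=\set{w\notin\set{u,v}:h^G_\ell(w)>h^H_\ell(w)}$. Then $U_\ell$ is covered by at most four classes of level $\ell$ of $G$, and $h^G_\ell(U_\ell)-h^H_\ell(U_\ell)\le92$.
\end{lem}

The forests of $G$ and $H$ may have different shapes. We compare them through a load for both graphs, defined by
\[
\psi_\ell(u)=\psi_\ell(v)=0,\qquad \psi_\ell(w)=\min\set{\varphi^G_\ell(w),\varphi^H_\ell(w)}\quad\text{for } w\notin\set{u,v}.
\]

\begin{coro}\label{cor:load}
For every $\ell$, the vertices with $\varphi^G_\ell(w)>\psi_\ell(w)$ lie in at most $14$ groups of level $\ell$ of $\varphi^G$, and $\varphi^G_\ell(V)-\psi_\ell(V)\le186$.
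\end{coro}

The next lemma says that a change does not grow on its way up the forest. Apart from the trimming, it is the familiar exchange property of greedy selection under nested capacities.

\begin{lem}\label{lem:lower}
For every load $\varphi$ for $G$,
\[
\dist\left(\Route(G,\varphi^G),\Route(G,\varphi)\right)\le3\sum_{\ell=0}^L\sum_A\left(\lfloor\varphi^G_\ell(A)\rfloor-\lfloor\varphi_\ell(A)\rfloor\right),
\]
where $A$ ranges over the groups of level $\ell$ of $\varphi^G$.
\end{lem}

\begin{thm}\label{thm:sens}
$\dist\left(\Stable(G),\Stable(H)\right)\le1200(L+1)$.
\end{thm}

\subsection{Cost of the Clustering}

Fix an optimal clustering. For a vertex $w$ in an optimal cluster $K$, let $y(w)=\card{N[w]\triangle K}$ be the number of disagreements at $w$. Then $y(V)=2\,\Opt_G$.

\begin{defn}[Faithful vertices]
Let $K$ be an optimal cluster and $k=\card K$. Its \emph{regular} vertices form the set $R=\set{w\in K:y(w)\le k/16}$. Put
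\[
\nu_K(w)=\card{K\setminus N[w]}\ \text{ for }w\in R,\qquad \nu_K(w)=\card{K\cap N[w]}\ \text{ for }w\in V\setminus R.
\]
A block $I$ is \emph{clean for $K$} if $\nu_K(I)\le k\card{R\cap I}/10$. A vertex of $K$ is \emph{faithful} if it is regular and every block that contains it is clean for $K$. Otherwise it is \emph{bad}.
\end{defn}

\begin{lem}\label{lem:clean}
If a block $I$ of level $\ell$ is clean for $K$, then $h_\ell(w)=1$ for all $w\in R\cap I$.
\end{lem}

The proof of the following lemma is the covering argument behind the dyadic Hardy--Littlewood maximal inequality. This is where we avoid losing a factor of $L$.

\begin{lem}\label{lem:bad}
The set $B$ of all bad vertices satisfies $d(B)\le374\,\Opt_G$.
\end{lem}

Call a faithful vertex \emph{kept} if it ends in a trimmed list, and \emph{lost} otherwise. The capacities leave room for all faithful vertices, so one is lost only when a bad vertex takes its place.

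\begin{lem}\label{lem:lost}
Two kept vertices share an output cluster if and only if they share an optimal cluster. The set $M$ of lost vertices satisfies $d(M)\le\frac{17}{15}d(B)$.
\end{lem}

\begin{thm}\label{thm:cost}
$\cost\left(\Stable(G)\right)\le1200\,\Opt_G$.
\end{thm}

\subsection{Maintaining Clusters Online}

The online algorithm stores all counters $a_\ell(w,z)$ and $b_\ell(w,z)$, the margins and their sums, the weights, the forest and the lists. After a flip, it corrects the counters in which an endpoint takes part. It then rebuilds the groups that changed and recomputes the lists above them. Finally, a new cluster $C'$ inherits the id of an old cluster $C$ if $C\cap C'$ contains more than half of each. Every other new cluster gets an id that is not in use.

\begin{thm}\label{thm:online}
Let $D=\min\set{\Delta^2,n+m}$, where $\Delta$ and $m$ are the larger of their values before and after the flip. The output of \Stable{} can be updated in $\softoh{D}$ worst-case time, using $\bigoh{(n+m)\log n}$ words of memory. At most $3600(L+1)$ vertices change their cluster id.
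\end{thm}

\subsection{Adding and Removing Vertices}\label{sec:vertices}

Suppose that $w$ has no positive edges. Then $w$ is a voter only for the pair $(w,w)$, and $J(w,w')=1$ for all $w'\ne w$. At every level, $w$ has weight $1$ and forms a group by itself. Hence it is a singleton in the output and has no influence on the other clusters. It does not affect $\Opt_G$ either. We keep unused names in the data structure in this state, so adding or deleting such a vertex only changes a flag that records its presence.

\subsection{Vertex Names and Cluster Ids}

Theorem \ref{thm:anon} shows that the baseline must use the names of the vertices. Its proof grows a set of interchangeable vertices until they can no longer stay together, and symmetry then forces all of them to separate in the same step. The argument is in the spirit of the lower bound for maximal independent sets in \cite{CHK16}.

In Theorem \ref{thm:online}, the partition is a function of the current graph, while the ids attached to its clusters depend on the past. This too is unavoidable.

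\begin{prop}\label{prop:ids}
Let $1\le\alpha\le n/100$. Suppose that a deterministic algorithm assigns an id to each vertex as a function of the graph, and that grouping the vertices by id always gives an $\alpha$-approximation. Then some flip changes the ids of at least $n/5$ vertices.
\end{prop}

\section{Conclusion and Future Research Directions}

An online correlation clustering can equal the output of a deterministic constant-factor approximation at all times and still move only $\bigoh{\log n}$ vertices per flip. Without vertex names, or with cluster ids that are also determined by the graph, linearly many changes are needed. We do not know whether the logarithm is necessary, and we have no superconstant lower bound that holds for every constant ratio. It is also open whether a small ratio such as $3$ is compatible with polylogarithmic deterministic sensitivity. A third question is whether such a bound can hold when all signs at one vertex change in a single step.

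\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:classes}]
Let $w,w'$ be heavy vertices of the block. Suppose that both own $z$. The pairs $(w,z)$ and $(w',z)$ have the same voters, and two strict majorities intersect. So some voter agrees with both $w$ and $w'$, and they are close.

Next suppose that $J(w,w')\le1/2$. Margins are at most $1$, so a heavy vertex owns more than two thirds of its neighborhood. The sizes of the sets owned by $w$ and by $w'$ therefore add up to more than
\[
\tfrac23\left(d(w)+d(w')\right)=\tfrac23\left(2-J(w,w')\right)\card{N[w]\cup N[w']}\ge\card{N[w]\cup N[w']}.
\]
Hence $w$ and $w'$ own a common vertex, and they are close. By the triangle inequality, two vertices that are close to the same vertex have distance at most $1/2$. So closeness is transitive on the heavy vertices of the block. It is clearly reflexive and symmetric.
\end{proof}

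\begin{proof}[Proof of Lemma \ref{lem:local}]
We omit the subscript $\ell$, and quantities without a superscript refer to $G$. For an endpoint $p\in\set{u,v}$, let $\bar p$ be the other endpoint. Fix $w\notin\set{u,v}$ and $z\in N[w]$; note that $N[w]$ is the same in both graphs. Let $\lambda(w,z)$ be the number of endpoints that, in $G$, are voters of $(w,z)$ and agree with $w$. Let $\eta(w,z)=1$ if $z=\bar p$ for an endpoint $p\in I(w)$, and $\eta(w,z)=0$ otherwise.

A voter other than $u,v$ remains a voter and keeps its vote, so $a^H\ge a-\lambda\ge0$. The only possible new voter is an endpoint $p\in I(w)$ with $z=\bar p$, so $b^H\le b+\eta$. Using $a-\lambda\le b$, we get
\[
\frac{a^H}{b^H}\ge\frac{a-\lambda}{b+\eta}\ge\frac{a-\lambda-\eta}{b}.
\]
Thus the margin does not decrease if $\lambda=\eta=0$, and in general \eqref{eq:clip} gives
\begin{equation}\label{eq:margin}
\mu(w,z)-\mu^H(w,z)\le\frac{2\left(\lambda(w,z)+\eta(w,z)\right)}{b(w,z)}+\frac1n .
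\end{equation}

\emph{The classes.} Let $w\in U_\ell$. Then $w$ is heavy in $G$, and $\mu(w,z)>\mu^H(w,z)\ge0$ for some $z$. So $w$ owns $z$ in $G$, and $\lambda(w,z)+\eta(w,z)>0$. Hence there is an endpoint $p$ such that $w\in I(p)$ and, in $G$, the vertex $w$ agrees with $p$ or owns $\bar p$. The heavy vertices of $I(p)$ that agree with $p$ are pairwise close. By Lemma \ref{lem:classes}, so are those that own $\bar p$. This gives at most two classes for each endpoint.

\emph{The sum.} Fix an endpoint $p$, and let $I=I(p)$ and $b_z=\card{N[z]\cap I}$. The endpoint $p$ contributes to $\lambda(w,z)$ only if $z\in N[p]$, $w\in N[z]\cap I$, and $w$ agrees with $p$. In that case $d(w)\ge\card{N[w]\cap N[p]}\ge\frac78d(p)$. For each $z$ there are at most $b_z$ such vertices $w$. The contribution of $p$ to $\sum_{w,z}2\lambda(w,z)/(b(w,z)d(w))$ is therefore at most
\[
\sum_{z\in N[p]}b_z\cdot\frac{2}{b_z}\cdot\frac{8}{7d(p)}=\frac{16}7 .
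\]
The endpoint $p$ contributes to $\eta(w,z)$ only if $z=\bar p$ and $w\in N[\bar p]\cap I$. There are at most $b_{\bar p}$ such vertices $w$. Each has $b(w,\bar p)=b_{\bar p}$ and $d(w)\ge2$. So the contribution of $p$ to $\sum_{w,z}2\eta(w,z)/(b(w,z)d(w))$ is at most $1$. Averaging \eqref{eq:margin} over $z$ and summing over $w$ gives
\[
\sum_{w\notin\set{u,v}}\left(s(w)-s^H(w)\right)_+\le2\left(\frac{16}7+1\right)+1=\frac{53}7 .
\]
By \eqref{eq:clip}, the weights on $U_\ell$ decrease by at most $12\cdot\frac{53}7+1<92$ in total.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:load}]
Let $\ell<L$. For $w\notin\set{u,v}$ we have
\[
\varphi^G_\ell(w)-\psi_\ell(w)\le\left(h^G_\ell(w)-h^H_\ell(w)\right)_+ +\left(h^G_{\ell+1}(w)-h^H_{\ell+1}(w)\right)_+ .
\]
For $u$ and $v$ the difference is at most $1$. By Lemma \ref{lem:local}, the total is at most $92+92+2=186$, and the difference vanishes outside $U_\ell\cup U_{\ell+1}\cup\set{u,v}$. At most four groups of level $\ell$ meet $U_\ell$. A group that meets $U_{\ell+1}$ lies in one of four classes of level $\ell+1$, so there are at most eight such groups. At most two groups meet $\set{u,v}$. For $\ell=L$, the same proof applies without the terms of level $\ell+1$.
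\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
The groups of $\varphi$ arise from those of $\varphi^G$ by removing the vertices of zero load and discarding the groups that become empty. The remaining groups inherit the parent relation. Discarding a group has the same effect as giving it capacity zero. So $\Route(G,\varphi)$ is the result of routing on the forest of $\varphi^G$ with the capacities $\lfloor\varphi_\ell(A)\rfloor$. It suffices to show that on this forest, with arbitrary nonnegative integer capacities, lowering one capacity by one changes the output by distance at most $3$.

Call two sets $X,X'$ \emph{neighboring} if $\card{X\setminus X'}\le1$ and $\card{X'\setminus X}\le1$. For such sets, let $z_1,z_2,\ldots$ be the elements of $Z=X\cap X'$ in sorted order. In each of $X$ and $X'$, the vertex $z_i$ has position $i$ or $i+1$.

Let $P$ and $P'$ consist of the first $c$ vertices of $X$ and $X'$, respectively. We claim that they are neighboring. Every $z_i$ with $i<c$ is in both, and every $z_i$ with $i>c$ is in neither. Hence $P\setminus P'$ can contain only $z_c$ and the element of $X\setminus X'$. It cannot contain both, as $P$ would then have $c+1$ elements. The same holds for $P'\setminus P$, which proves the claim.

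When the capacity of a group is lowered by one, its old and new lists are neighboring. The only other lists that can change belong to its ancestors. By the claim and induction, the old and new lists of each ancestor are neighboring. So at most one list of level $L$ changes, say from $X$ to the neighboring set $X'$.

Let $z_1,\ldots,z_j$ be the result of trimming $Z=X\cap X'$. If $i>j$, then $i>\frac{16}{15}d(z_i)$, so $z_i$ is trimmed from both $X$ and $X'$. If $i<j$, then $i+1\le j\le\frac{16}{15}d(z_j)\le\frac{16}{15}d(z_i)$, so $z_i$ stays in both. The two trimmed lists can thus differ only in $z_j$ and in the at most two vertices of $X\triangle X'$. Outside these vertices the two clusterings coincide.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sens}]
If a group has $\varphi^G_\ell(A)>\psi_\ell(A)$, then $\lfloor\varphi^G_\ell(A)\rfloor-\lfloor\psi_\ell(A)\rfloor\le\varphi^G_\ell(A)-\psi_\ell(A)+1$. For all other groups the two capacities are equal. By Corollary \ref{cor:load} and Lemma \ref{lem:lower},
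\[
\dist\left(\Route(G,\varphi^G),\Route(G,\psi)\right)\le3(186+14)(L+1)=600(L+1).
\]
By symmetry, the same bound holds with $H$ in place of $G$.

It remains to see that $\Route(G,\psi)=\Route(H,\psi)$. In either graph, two vertices with positive $\psi_\ell$ share a group exactly when they are close and share a block of level $\ell$. A group of level $\ell+1$ is the parent of a group of level $\ell$ exactly when their vertices are close and share a block of level $\ell+1$. Since $\psi$ vanishes on $u$ and $v$, no group and no list contains an endpoint. Closeness and degrees of the other vertices are the same in $G$ and $H$. So the two runs have the same forest, capacities, order and trimming rule.
\end{proof}

In the next three proofs we use the following facts. A regular vertex $w$ of $K$ satisfies $J(N[w],K)\le y(w)/k\le1/16$ and
\begin{equation}\label{eq:regdeg}
\tfrac{15}{16}k\le d(w)\le\tfrac{17}{16}k .
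\end{equation}
Hence regular vertices of the same optimal cluster agree. Disjoint sets have Jaccard distance $1$, so regular vertices of different optimal clusters have distance at least $7/8$ and are not close.

\begin{proof}[Proof of Lemma \ref{lem:clean}]
Fix $w\in R\cap I$ and let $r=\card{R\cap I}$. For $z\in K$, put $g_z=\card{N[z]\cap I\cap R}$ and $f_z=\card{(N[z]\cap I)\setminus R}$. Counting pairs in two ways gives
\[
\sum_{z\in K}\left((r-g_z)+f_z\right)=\nu_K(I)\le kr/10,
\]
where $r-g_z$ and $f_z$ are nonnegative. Let $z\in K\cap N[w]$. Then $1\le g_z\le r$, and the $g_z$ regular voters agree with $w$. Therefore
\[
\mu_\ell(w,z)\ge\left(1-\frac{2f_z}{g_z+f_z}\right)_+\ge\frac{(g_z-2f_z)_+}{g_z}\ge\frac{g_z-2f_z}{r}=1-\frac{(r-g_z)+2f_z}{r}.
\]
Write $y^+=\card{N[w]\setminus K}$ and $y^-=\card{K\setminus N[w]}$, so that $d(w)=k+y^+-y^-$. Summing over $z$, we obtain
\[
d(w)\left(1-s_\ell(w)\right)\le y^+ +\frac{2\nu_K(I)}r\le y^+ +\frac k5\le\frac{k+y^+-y^-}4=\frac{d(w)}4 .
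\]
The last inequality holds because $3y^++y^-\le3k/16\le k/5$. So $s_\ell(w)\ge3/4$ and $h_\ell(w)=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bad}]
Fix an optimal cluster $K$. We have $\nu_K(R)\le y(R)$ and $\nu_K(K\setminus R)\le k\card{K\setminus R}\le16y(K\setminus R)$. Also, $\nu_K(V\setminus K)$ is the number of positive edges that leave $K$, which is at most $y(K)$. Hence $\nu_K(V)\le17y(K)$.

The maximal blocks among those that are not clean for $K$ are disjoint, and they cover the bad vertices of $R$. Each such block $I$ has $\card{R\cap I}<10\nu_K(I)/k$. So $R$ contains at most $170y(K)/k$ bad vertices. Together with $K\setminus R$, there are at most $186y(K)/k$ bad vertices in $K$. Since $d(w)\le k+y(w)$ for $w\in K$, we get $d(B\cap K)\le187y(K)$. Summing over $K$ and using $y(V)=2\,\Opt_G$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lost}]
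Let $w$ be a faithful vertex of $K$, and let $I=I_\ell(w)$. The block $I$ is clean for $K$, and so is $I_{\ell+1}(w)$ if $\ell<L$. By Lemma \ref{lem:clean}, $\varphi^G_\ell=1$ on $R\cap I$. These vertices are pairwise close, so they lie in one group $A(K,I)$ of level $\ell$, whose capacity is at least $\card{R\cap I}$. The groups $A(K,I_0(w)),\ldots,A(K,I_L(w))$ all contain $w$, so each is the parent of the previous one. Thus the path of $w$ in the forest ends at $A(K,V)$. Different optimal clusters give different groups $A(K,V)$, because their regular vertices are not close. This proves the first statement.

In the rest of the proof, the list of a group of level $L$ means its trimmed list. Say that $K$ \emph{overflows} at $I$ if some faithful $w\in K$ is in the input of $A(K,I)$ but not in its list. We claim that the list then has at least $\card{R\cap I}$ vertices, all of degree at least $\frac{15}{16}k$. The list is a prefix of the input that omits $w$, so the bound on the degrees follows from \eqref{eq:regdeg}. For the length, let $i$ be the first position of the input that is omitted. The vertex in this position is $w$ or precedes $w$, so its degree is at least $\frac{15}{16}k$. If it was omitted because of the capacity, then $i>\card{R\cap I}$. If it was trimmed, then $i>k\ge\card{R\cap I}$. This proves the claim.

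Every lost vertex of $K$ lies in a maximal block $I$ at which $K$ overflows. Consider the list of $A(K,I)$ for such a block. Its vertices lie in $I$, and their paths end at $A(K,V)$. So each of them is bad or is a faithful vertex of $K$. The faithful ones are kept, by the maximality of $I$. If there are $q$ of them, then $K\cap I$ has at most $\card{R\cap I}-q$ lost vertices, and by the claim the list has at least $\card{R\cap I}-q$ bad vertices. We can therefore assign distinct bad vertices of this list to the lost vertices of $K\cap I$.

No bad vertex is assigned twice. Indeed, the end of its path determines $K$, and the maximal blocks at which $K$ overflows are disjoint. A lost vertex of $K$ has degree at most $\frac{17}{16}k$, and the bad vertex assigned to it has degree at least $\frac{15}{16}k$. Hence $d(M)\le\frac{17}{15}d(B)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}]
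By Lemma \ref{lem:lost}, there are at most $\Opt_G$ disagreements between kept vertices. A lost vertex $w$ is a singleton and is in at most $d(w)$ disagreements. By \eqref{eq:size}, a bad vertex $w$ is in at most $d(w)+\frac{16}{15}d(w)$ disagreements. By Lemmas \ref{lem:bad} and \ref{lem:lost}, the cost is at most
\[
\Opt_G+\left(\tfrac{17}{15}+\tfrac{31}{15}\right)d(B)\le\left(1+\tfrac{16}5\cdot374\right)\Opt_G\le1200\,\Opt_G . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:online}]
All stored numbers have $\bigoh{\log n}$ bits, and we keep all tables in balanced search trees. Each level has $n+2m$ pairs $(w,z)$, and its groups are disjoint, as are its lists. This gives the memory bound.

A \emph{scan from $w$} visits all pairs $(w',z)$ with $z\in N[w]$ and $w'\in N[z]$. It takes $\softoh{D}$ time and yields all nonzero values $\card{N[w]\cap N[w']}$. So it finds all vertices that agree with $w$ or are close to $w$. These values add up to at most $d(w)\Delta$, and each vertex close to $w$ contributes at least $\frac34d(w)$. Thus every group, every capacity and every list has size $\bigoh{\Delta}=\bigoh{D}$.

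\emph{Counters.} We scan from $u$ and from $v$, in both $G$ and $H$. A second pass over these scans recomputes the counters of the pairs $(u,z)$ and $(v,z)$ at all levels. For $w\notin\set{u,v}$, the counters of $(w,z)$ change only through an endpoint that is a voter in $G$ or in $H$. Such pairs are visited by the scans, and each is corrected with $\bigoh{1}$ table operations per level. We update the margins, weights and loads along with the counters. This gives, for each level, the set $W_\ell$ consisting of $u$, $v$ and the vertices with $\varphi^G_\ell(w)\ne\varphi^H_\ell(w)$. It has size $\bigoh{D}$.

\emph{Groups.} Fix $\ell$. Two vertices outside $\set{u,v}$ with positive load in both graphs share a group in $G$ if and only if they share one in $H$. Together with Corollary \ref{cor:load}, applied in both directions, this shows that $W_\ell$ meets $\bigoh{1}$ groups of either graph. It also shows that a group of one graph that avoids $W_\ell$ lies inside a group of the other graph, and that no group contains two such groups. If the containing group also avoids $W_\ell$, then the two are equal and have the same capacity.

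So only $\bigoh{1}$ groups per level must be deleted or built. Each group to be built meets $W_\ell$ or lies inside an old group that meets $W_\ell$. We go through the vertices of $W_\ell$ and of these old groups. For each one with positive new load that is not yet in a rebuilt group, one scan finds its group. We delete the old groups that meet $W_\ell$ or a rebuilt group. Once all levels are done, the same scans identify the parents and children of the rebuilt groups, since these are determined by blocks and closeness.

\emph{Lists.} A list can change only at a rebuilt group, at a group that lost a child, or at an ancestor of one of these. This includes all changes caused by the new degrees of $u$ and $v$, because their groups of level $0$, if present, are rebuilt. There are $\bigoh{L^2}$ such groups. We recompute their lists from the bottom up, in $\softoh{D}$ time in total.

\emph{Ids.} The clustering changes only on the vertices of $\bigoh{L}$ old and new lists of level $L$, so the ids are assigned in $\softoh{D}$ time. Let $X$ be a smallest set outside which the old and new clusterings coincide. Consider a part $Y=C\setminus X=C'\setminus X$ of the common partition, where $C$ is an old cluster and $C'$ a new one. If $C'$ does not inherit the id of $C$, then $\card Y\le\card C/2$ or $\card Y\le\card{C'}/2$. In both cases $\card Y\le\card{C\cap X}+\card{C'\cap X}$. Different parts come from different $C$ and from different $C'$. So at most $2\card X$ vertices outside $X$ change their id. By Theorem \ref{thm:sens}, the total is at most $3\card X\le3600(L+1)$.
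\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:anon}]
We may assume $n>6\alpha^2$, where $\alpha\ge1$. Call a set $T$ with $\card T\ge2$ \emph{interchangeable} if every permutation of $V$ that fixes all vertices outside $T$ preserves the signs. The output of an anonymous algorithm is invariant under these permutations. If two vertices of $T$ share a cluster, then all of them do. If a vertex of $T$ shares a cluster with some $z\notin T$, then every vertex of $T$ does. So either $T$ lies in one cluster, or all its vertices are singletons.

Put $k=\lfloor n/(4\alpha)\rfloor$, $q=n-k$ and $t=\lceil2k/\alpha\rceil$. Then $k>\frac32\alpha-1\ge\alpha/2$, so $2\le t\le2k\le q$. Split $V$ into a set $S$ of size $k$ and vertices $w_1,\ldots,w_q$. In the graph $G_j$, the positive edges are all pairs inside $S$ and all pairs between $S$ and $\set{w_1,\ldots,w_j}$. Let $T=\set{w_1,\ldots,w_t}$.

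In $G_t$, making $S\cup T$ a cluster and all other vertices singletons costs $t(t-1)/2$. A clustering in which the vertices of $T$ are singletons costs at least $tk>\alpha t(t-1)/2$. As $T$ is interchangeable, the algorithm puts it in one cluster.

In $G_q$, making $S$ a cluster and all other vertices singletons costs $kq$. We have $q-1\ge\frac34n-1>\frac n2\ge2\alpha k$. So a clustering with all the $w_i$ in one cluster costs at least $q(q-1)/2>\alpha kq$. As $\set{w_1,\ldots,w_q}$ is interchangeable, the algorithm makes all these vertices singletons.

Go from $G_t$ to $G_q$ by flipping the edges between $S$ and $\set{w_{t+1},\ldots,w_q}$ one at a time. The set $T$ is interchangeable in every intermediate graph. Hence some flip takes $T$ from one cluster to singletons. The distance between these two outputs is at least $t-1\ge2k/\alpha-1\ge n/(2\alpha^2)-3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ids}]
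Note that $n\ge100$. Start with two disjoint positive cliques, a left one of size $\lfloor n/2\rfloor$ and a right one of size $\lceil n/2\rceil$. Transfer every vertex exactly once to the other clique, by flipping its edges one at a time. Take the vertices alternately from the two cliques, starting on the right. The final graph equals the initial one, with left and right exchanged.

During the transfer of $w$, including its first and last graph, call the two cliques without $w$ the \emph{sides}. Each side has at least $n/2-1\ge0.49n$ vertices. The two sides and $\set w$ form a clustering of cost less than $n$, so the algorithm pays less than $n^2/100$. If no id were carried by more than three quarters of a side of size $q$, the cost would be at least $q^2/8>n^2/100$. So each side has such an id, which we call dominant. The two dominant ids differ, since otherwise the cost would be at least $\frac9{16}(0.49n)^2$.

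When one transfer ends and the next begins, the graph is the same and each side changes in at most two vertices. So the dominant ids do not change at that moment. For the same reason, the final dominant id of the left side equals the initial dominant id of the right side. Hence the dominant id of the left side changes at some flip within a transfer. That flip changes the ids of more than half of the side, which is at least $n/5$ vertices.
\end{proof}

\begin{thebibliography}{CLMNPT21}

\bibitem[ACN08]{ACN08}
N. Ailon, M. Charikar, and A. Newman.
Aggregating inconsistent information: Ranking and clustering.
\emph{Journal of the ACM}, 55(5), 2008.

\bibitem[BBC04]{BBC04}
N. Bansal, A. Blum, and S. Chawla.
Correlation clustering.
\emph{Machine Learning}, 56:89--113, 2004.

\bibitem[BCCGM24]{BCCGM24}
S. Behnezhad, M. Charikar, V. Cohen-Addad, A. Ghafari, and W. Ma.
Correlation clustering beyond the pivot algorithm.
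arXiv:2404.06797, 2024.

\bibitem[BDPSW25]{BDPSW25}
V. Braverman, P. Dharangutte, S. Pai, V. Shah, and C. Wang.
Fully dynamic adversarially robust correlation clustering in polylogarithmic update time.
In \emph{AISTATS}, 2025. arXiv:2411.09979.

\bibitem[CCL+25]{CCL25}
N. Cao, V. Cohen-Addad, E. Lee, S. Li, D. R. Lolck, A. Newman, M. Thorup, L. Vogl, S. Yan, and H. Zhang.
Static to dynamic correlation clustering.
arXiv:2504.12060, 2025. Also in \emph{ICALP}, 2026.

\bibitem[CHK16]{CHK16}
K. Censor-Hillel, E. Haramaty, and Z. Karnin.
Optimal dynamic distributed MIS.
In \emph{PODC}, 2016. arXiv:1507.04330.

\bibitem[CLMNPT21]{CLMNPT21}
V. Cohen-Addad, S. Lattanzi, S. Mitrovi\'c, A. Norouzi-Fard, N. Parotsidis, and J. Tarnawski.
Correlation clustering in constant many parallel rounds.
In \emph{ICML}, 2021. arXiv:2106.08448.

\bibitem[CLMP22]{CLMP22}
V. Cohen-Addad, S. Lattanzi, A. Maggiori, and N. Parotsidis.
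Online and consistent correlation clustering.
In \emph{ICML}, 2022.

\bibitem[DMM24]{DMM24}
M. Dalirrooyfard, K. Makarychev, and S. Mitrovi\'c.
Pruned Pivot: Correlation clustering algorithm for dynamic, parallel, and local computation models.
In \emph{ICML}, 2024.

\bibitem[DMN23]{DMN23}
S. Davies, B. Moseley, and H. Newman.
Fast combinatorial algorithms for min max correlation clustering.
In \emph{ICML}, 2023.

\bibitem[LW71]{LW71}
M. Levandowsky and D. Winter.
Distance between sets.
\emph{Nature}, 234:34--35, 1971.

\bibitem[Sha22]{Sha22}
A. Shakiba.
Online correlation clustering for dynamic complete signed graphs.
arXiv:2211.07000, 2022.

\bibitem[Sha23]{Sha23}
A. Shakiba.
Correlation clustering algorithm for dynamic complete signed graphs: An index-based approach.
arXiv:2301.00384, 2023.

\bibitem[VY21]{VY21}
N. Varma and Y. Yoshida.
Average sensitivity of graph algorithms.
In \emph{SODA}, 2021.

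\bibitem[YZ21]{YZ21}
Y. Yoshida and S. Zhou.
Sensitivity analysis of the maximum matching problem.
In \emph{ITCS}, 2021. arXiv:2009.04556.

\end{thebibliography}
\end{document}
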